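# Efficiency Bounds for Functionals of Likelihood M-Estimands Below the $n^{-1/4}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic debiased machine learning with the log-likelihood loss is efficient when its nuisance functions are learned faster than $n^{-1/4}$. We determine the best variance available at slower rates. We consider a correctly specified smooth model $Y\mid X\sim f_{\theta(X)}$ with $D$ continuous covariates, and the target $E[m(\theta(X))]$. Suppose that $\theta$ is known up to a uniform error $\varepsilon_n$ with $n^{-1/(2q)}\ll\varepsilon_n\ll n^{-1/(2q+2)}$, and that the information matrix of order $q$ is nonsingular. We prove that the asymptotic minimax variance is the usual efficiency bound with its Cramér–Rao term replaced by the Bhattacharyya bound of order $q$. Under an additional identification condition, the same constant is locally minimax over Hölder classes of smoothness $D/(2q+2)<s<D/(2q)$. We also treat $L^p$ errors, and additive models with a nearly known covariate distribution. For long-term survival in the beta-geometric model with six observed periods and generic, unrestricted shape functions, efficiency requires the rate $o(n^{-1/4})$. Root-$n$ estimation remains possible exactly up to $n^{-1/6}$ when errors are measured in $L^3$, and exactly up to $n^{-1/4}$ when they are measured in $L^2$.

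## 1 Introduction

Many estimands are population averages of a known function of an unknown, covariate-dependent parameter. One example is the probability of surviving beyond the end of follow-up, computed from a parametric failure model whose shape varies freely with the covariates. The shape can be fitted by machine learning, but the resulting plug-in estimator must be debiased before it supports inference.

Van der Laan, Bibaut, Kallus and Luedtke (2025), hereafter VBKL, automate this correction for smooth functionals of M-estimands. With the log-likelihood loss and a correctly specified model, their automatic debiased machine learning (autoDML) estimators attain the semiparametric efficiency bound. Unless the risk is quadratic and the functional is linear, their Condition B3 requires the M-estimand to be learned at rate $o_p(n^{-1/4})$.

For some nonparametric problems, slower rates rule out root-$n$ estimation (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). In some semiparametric problems, higher-order orthogonal moments preserve it (Mackey et al., 2018). These results leave open how small the variance can be when root-$n$ estimation survives.

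We show that the optimal variance rises in steps. An error of size $\varepsilon$ that oscillates between neighboring observations turns the outcome law into a mixture. The $j$th moments of the mixing distribution move that law by as much as $\varepsilon^j$. Once $\varepsilon^j\gg n^{-1/2}$, these moments act as additional nuisance parameters, with scores given by the $j$th derivatives of the likelihood divided by the likelihood.

### 1.1 Contributions of this work

We work in correctly specified smooth conditional likelihood models. Write $V_q$ for the efficiency bound built from the Bhattacharyya bound of order $q$, so that $V_1$ is the variance of autoDML.

1. We prove that no estimator improves on $V_q$ in the minimax sense when the nuisance error is of larger order than $n^{-1/(2q)}$. Under a rank condition, $V_q$ is attained when the $L^{q+1}$ error is $o(n^{-1/(2q+2)})$. If $V_{q+1}>V_q$, this last rate is also necessary.
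2. We obtain the corresponding constant for additive models, with uniform errors and a nearly known covariate distribution.
3. Under rank and identification conditions, we show that $V_q$ is the local minimax variance over Hölder classes with $D/(2q+2)<s<D/(2q)$. The covariate density is unknown and need only be bounded above and below.
4. For the beta-geometric model used by VBKL, we find the exact number of finite steps, for every follow-up length of at least two periods and generic parameter values.

Section 2 defines the bounds and reviews earlier work. Section 3 gives the conditions and the basic estimator, Section 4 the main theorems, and Section 5 the survival application. All proofs are in the appendices.

## 2 Overview of the problem

### 2.1 Setup

We observe $n$ independent copies of $(X,Y)$. The covariate $X\in[0,1]^D$ has law $Q$, and given $X=x$, the outcome $Y\in\mathcal Y$ has density $f_{\theta(x)}$. The family $\{f_t\}$ is known, and the function $\theta$ takes values in $\Theta\subset\mathbb R^d$. Thus $\theta$ is the M-estimand for the loss $-\log f_{\theta(x)}(y)$.

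We write $P=(Q,\theta)$, and $E_t$ for expectation under $f_t$. For a known function $m$, the target and the normalized minimax risk over a class $\mathcal P$ are
$$
\Psi(P)=\int m(\theta(x))\,dQ(x),\qquad 
\mathcal R_n(\mathcal P)=\inf_{\widehat\psi}\sup_{P\in\mathcal P}\,nE_P\{\widehat\psi-\Psi(P)\}^2 .
$$

Fix an integer $q\ge1$. With $\nu$ ranging over multi-indices with $1\le|\nu|\le q$, define
$$
S_q(y;t)=\left(\frac{\partial^\nu f_t(y)}{f_t(y)}\right)_\nu,\qquad J_q(t)=E_t[S_qS_q^\top],\qquad \dot m_q(t)=(\partial^\nu m(t))_\nu .
$$
The bounds of order $q$, which may be infinite, are
$$
v_q(t)=\sup_a\{2a^\top\dot m_q(t)-a^\top J_q(t)a\},\qquad 
V_q(P)=\operatorname{Var}_Q m(\theta(X))+E_Q\,v_q(\theta(X)).\tag{1}
$$
We define $v_\infty$ and $V_\infty$ by replacing $S_q$ with $(f_{t_l}/f_t-1)_l$ and $\dot m_q$ with $(m(t_l)-m(t))_l$, and taking a further supremum over finite sets $\{t_l\}\subset\Theta$.

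### 2.2 Connections to classical theory

For $q=1$, the objective in (1) is the negative of the conditional Riesz risk of VBKL, and $V_1$ is the semiparametric efficiency bound. For general $q$, projection in $L^2(f_t)$ gives
$$
v_q(t)=\min\{\operatorname{Var}_t g:\ \partial^\nu E_tg=\partial^\nu m(t)\text{ for all }|\nu|\le q\},\tag{2}
$$
with $\min\emptyset=\infty$. This is the bound of Bhattacharyya (1946). Similarly, $v_\infty(t)$ is the least variance at $t$ of a statistic that is unbiased for $m$ on all of $\Theta$ (Barankin, 1949). Hence $v_1\le v_2\le\dots\le v_\infty$ in the interior of $\Theta$.

Classically, these bounds concern unbiased estimators, and in regular parametric models their improvement over the Cramér–Rao bound disappears in large samples. Here they govern the leading term of the risk of arbitrary estimators.

### 2.3 Examples

**Example 1 (Gaussian outcomes).** Let $f_t$ be the $N(t,1)$ density. The entries of $S_q$ are Hermite polynomials, so $J_q=\operatorname{diag}(1!,\dots,q!)$ and
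$$v_q(t)=\sum_{j=1}^q\frac{m^{(j)}(t)^2}{j!}.$$
For $m(t)=e^t$, the ratios $v_q/v_1$ are $1,\tfrac32,\tfrac53,\dots$, increasing strictly to $e-1$. $\square$

**Example 2 (Binary outcomes).** Let $f_t(1)=t=1-f_t(0)$. The second derivative of $f_t$ vanishes, so $v_2(t)=\infty$ wherever $m''(t)\ne0$. There is then only one finite step, which is the familiar barrier at $n^{-1/4}$. $\square$

### 2.4 Related work

Balakrishnan et al. (2023) introduced minimax analysis over neighborhoods of a black-box nuisance estimate. Jin and Syrgkanis (2025) showed that the squared nuisance error is unavoidable for a class of generalized regression functionals. Jin et al. (2025) showed that the noise distribution determines whether it can be reduced in partially linear models. These results concern rates rather than constants. The closest study of variance is Escanciano and Terschuur (2026). They minimize the variance cost of second-order corrections to moment conditions, and find that the first-order efficient moment need not remain optimal.

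The smoothness threshold $D/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995); see also Robins et al. (2008). In particular examples it was known that root-$n$ estimation can survive below this threshold (Efromovich and Samarov, 1996), and that without smoothness the efficiency bound need not be uniformly attainable (Robins and Ritov, 1997). We know of no earlier result identifying the sequence of minimax constants in between.

We borrow several devices. Orthogonalization against higher likelihood derivatives appears in Waterman and Lindsay (1996) and Bonhomme et al. (2024), and the estimator of Section 3 is of that type. Our contribution concerning it is optimality among all estimators. The link between these derivatives and local mixtures is developed by Marriott (2002), and priors with prescribed moments are used by Lepski et al. (1999). Our Hölder estimator combines undersmoothing on separate samples (Newey and Robins, 2018) with Taylor corrections from independent samples (Koltchinskii and Li, 2023).

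## 3 Higher-order bias expansion

### 3.1 Conditions

The lower bounds are local to a distribution $P_0=(Q_0,\theta_0)$ and use only the first two conditions.

**C1)** *(Smooth family.)* The set $\Theta$ is compact and convex. On an open convex set $\Theta^+\supset\Theta$, the functions $m$ and $t\mapsto f_t(y)>0$ are infinitely differentiable. For every $j\ge0$, the envelope
$$F_j(y)=\max_{|\nu|\le j}\ \sup_{t,t'\in\Theta^+}\frac{|\partial^\nu f_t(y)|}{f_{t'}(y)}$$
has finite moments of all orders under some $f_t$.

**C2)** *(Regular center.)* The function $\theta_0$ is continuous with values in the interior of $\Theta$. The law $Q_0$ has a Lebesgue density bounded away from zero and infinity.

**C3)** *(Full rank at order $q$.)* The matrix $J_q(t)$ is nonsingular for all $t\in\Theta$.

**C4)** *(Identification by moments.)* There are a bounded vector-valued statistic $\zeta$ and a map $\rho$, smooth near $\{E_t\zeta:t\in\Theta\}$, such that $\rho(E_t\zeta)=t$ on $\Theta$.

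Since $f_{t'}\le F_0f_t$, the moments in C1 are bounded uniformly in $t$. The envelope requirement holds for every smooth positive family on a finite outcome space. In Example 1 with smooth $m$, Conditions C1, C3 and C4 hold for every $q$, with $\zeta(y)=1\{y>0\}$.

### 3.2 The estimator of order $q$

Under C3, and given a $\Theta$-valued estimate $\theta_n$, define
$$
g_q(y;t)=m(t)+\dot m_q(t)^\top J_q(t)^{-1}S_q(y;t),\qquad 
\widehat\psi_{n,q}=\frac1n\sum_{i=1}^n g_q(Y_i;\theta_n(X_i)).
$$
For $q=1$ this is the one-step autoDML estimator, with the Hessian Riesz representer computed from the fitted model.

**Lemma 1 (Bias expansion).** Assume C1 and C3. For all $t,t'$ in a neighborhood of $\Theta$,
$$|E_{t'}g_q(Y;t)-m(t')|\le C|t'-t|^{q+1}.$$
If $\theta_n$ is trained on independent data and $\|\theta_n-\theta\|_{L^{q+1}(Q)}=o_p(n^{-1/(2q+2)})$, then $\sqrt n\{\widehat\psi_{n,q}-\Psi(P)\}\to_d N(0,V_q(P))$.

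## 4 Theoretical results

### 4.1 Black-box nuisance estimates

Let $\theta_0$ play the role of a fitted nuisance function whose accuracy is all that is known. Fix $p\in[2,\infty]$ and sequences $\varepsilon_n\to0$ and $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Define
$$
\mathcal P_n=\big\{(Q,\theta):\ \|\theta-\theta_0\|_{L^p(Q_0)}\le\varepsilon_n,\ \ \|dQ/dQ_0-1\|_\infty\le\delta_n\big\}.
$$
The sequence $\delta_n$ only localizes the variance and may decrease arbitrarily slowly.

**Theorem 1 (Efficiency bound at a given nuisance rate).** Assume C1 and C2.

1. If $\sqrt n\,\varepsilon_n^q\to\infty$, then $\liminf_n\mathcal R_n(\mathcal P_n)\ge V_q(P_0)$.
2. If in addition C3 holds and $\sqrt n\,\varepsilon_n^{\min(p,q+1)}\to0$, then $\mathcal R_n(\mathcal P_n)\to V_q(P_0)$. The limit is attained by $\widehat\psi_{n,q}$ with $\theta_n=\theta_0$.
3. If $p<\infty$ and $\sqrt n\,\varepsilon_n^p\to\infty$, then $\liminf_n\mathcal R_n(\mathcal P_n)\ge V_\infty(P_0)$. If $\mathcal Y$ is also finite, then $\mathcal R_n(\mathcal P_n)\to V_\infty(P_0)$.

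With uniform errors, the bound moves from $V_q$ to $V_{q+1}$ as $\varepsilon_n$ crosses $n^{-1/(2q+2)}$. With $L^2$ errors, the learner may be badly wrong on a set of probability of order $\varepsilon_n^2$, and the lower bound moves directly from $V_1$ to $V_\infty$ at $n^{-1/4}$.

**Corollary 1 (Necessity of the rate condition).** Assume C1–C3, $p\ge q+1$, and $V_{q+1}(P_0)>V_q(P_0)$. Then
$$\limsup_n\mathcal R_n(\mathcal P_n)\le V_q(P_0)\quad\text{if and only if}\quad\varepsilon_n=o(n^{-1/(2q+2)}).$$

Taking $q=1$, the rate in Condition B3 of VBKL is necessary for uniform efficiency whenever $V_2>V_1$. This holds for every estimator, even when the model is correct and the nuisance error is bounded in supremum norm.

### 4.2 Additive models

VBKL allow the M-estimand to lie in a restricted linear space, and their experiment uses additive functions $\sum_{l=1}^Dh_l(x_l)$. Take $p=\infty$, and let $\mathcal P_n^{\rm add}$ be the subset of $\mathcal P_n$ on which $\theta-\theta_0$ is additive. Define
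$$
V_q^{\rm add}=\operatorname{Var}_{Q_0}m(\theta_0(X))+\sup_a\int\{2a^\top\dot m_q(\theta_0)-a^\top J_q(\theta_0)a\}\,dQ_0,
$$
where the supremum is over vectors $a$ of square-integrable additive functions.

**Theorem 2 (Additive efficiency bound).** Assume C1–C3, $\sqrt n\,\varepsilon_n^q\to\infty$, and $\sqrt n(\varepsilon_n^{q+1}+\delta_n\varepsilon_n)\to0$. Then $\mathcal R_n(\mathcal P_n^{\rm add})\to V_q^{\rm add}$.

Powers of an additive error are not additive, yet only additive coefficients enter the bound. The interaction terms can be removed by U-statistics with negligible variance. This step uses $Q_0$, which explains the product condition on $\delta_n\varepsilon_n$.

### 4.3 Hölder classes

The same constants arise in fixed smoothness classes, with no preliminary estimate supplied. Let
$$\mathcal P^s(\delta)=\{(Q,\theta):\|\theta-\theta_0\|_{C^s}\le\delta,\ \|dQ/dQ_0-1\|_\infty\le\delta\}.$$
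Let $\mathcal C^s(L)$ be the class in which $\|\theta\|_{C^s}\le L$ and $Q$ has a density with values in $[1/L,L]$.

**Theorem 3 (Efficiency bound at a given smoothness).** Assume C1.

1. If C2 holds and $0<s<D/(2q)$, then $\liminf_n\mathcal R_n(\mathcal P^s(\delta))\ge V_q(P_0)$ for every $\delta>0$.
2. If C3 and C4 hold and $s>D/(2q+2)$, then for each $L$ there is an estimator $\widetilde\psi_n$ such that
$$\sup_{P\in\mathcal C^s(L)}nE_P\Big\{\widetilde\psi_n-\frac1n\sum_{i=1}^ng_q(Y_i;\theta(X_i))\Big\}^2\to0 .$$

Consequently, if C1–C4 hold, $\theta_0\in C^s$, and $D/(2q+2)<s<D/(2q)$, then
$$\lim_{\delta\downarrow0}\liminf_n\mathcal R_n(\mathcal P^s(\delta))=\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\mathcal P^s(\delta))=V_q(P_0).$$

The role of $\varepsilon_n$ is now played by $n^{-s/D}$, the variation of $\theta$ between neighboring observations.

**Example 1 (continued).** For $m(t)=e^t$, the root-$n$ rate is attainable for every $s>0$. The optimal variance increases strictly each time $s$ falls through one of $D/4,D/6,D/8,\dots$. $\square$

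## 5 Application to the beta-geometric model

In the beta-geometric model (Hubbard et al., 2021), the parameter is $t=(\log\alpha,\log\beta)$, and the failure time $T$ satisfies
$$G_j:=\Pr(T>j)=\frac{(\beta)_j}{(\alpha+\beta)_j},\qquad (z)_j=z(z+1)\cdots(z+j-1).$$
Follow-up lasts $c\ge2$ periods, so we observe $Y=\min(T,c+1)$. The target is survival to a horizon $j_0>c$, that is, $m=G_{j_0}$. Condition C1 holds on every compact convex $\Theta$. So does C4, since $\beta=(\alpha+\beta)G_1$ and $\alpha+\beta=(G_1-G_2)/(G_2-G_1^2)$.

Write $N_q=\binom{q+2}{2}$, and let $q^*$ be the largest $q$ with $N_q\le c+1$.

**Theorem 4 (Number of finite steps).**

1. There is a nonzero polynomial $\Delta(\alpha,\beta)$ such that, wherever $\Delta\ne0$, the matrix $J_{q^*}$ is nonsingular and $v_1<\dots<v_{q^*}<v_{q^*+1}=\infty$.
2. For $q\le q^*$ and fixed $\beta$, we have $v_q\asymp\alpha^{N_q-1-2j_0}$ as $\alpha\to\infty$.
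3. If $c\ge6$, then $J_2$ is nonsingular for all $\alpha,\beta>0$.

By part 2, the ratio between successive finite steps can be arbitrarily large.

**Corollary 2 (Slowest usable nuisance rate).** Assume C2, that $\Delta$ does not vanish on the whole range of $\theta_0$, and that C3 holds at order $q^*$. The last requirement is automatic if $c\in\{6,7,8\}$ or if $\Delta$ has no zero on $\Theta$. Then $V_1<\dots<V_{q^*}<V_{q^*+1}=\infty$ at $P_0$, and
$$\mathcal R_n(\mathcal P_n)\text{ is bounded}\quad\text{if and only if}\quad\varepsilon_n=O\big(n^{-1/(2\min(p,q^*+1))}\big).$$

VBKL take $c=6$ and $j_0=12$, so $q^*=2$. For unrestricted shape functions satisfying the assumptions of Corollary 2, Theorems 1 and 3 give the following limits. In the second column $\theta_0\in C^s$.

| Error $n^{-\gamma}$ in $L^p$, $p\ge3$ | Hölder smoothness | Limiting local risk |
|---|---|---|
| $1/4<\gamma<1/2$ | $D/4<s<D/2$ | $V_1$ |
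| $1/6<\gamma<1/4$ | $D/6<s<D/4$ | $V_2>V_1$ |
| $0<\gamma<1/6$ | $0<s<D/6$ | $\infty$ |

## 6 Conclusion

In smooth likelihood models with $V_2>V_1$, the rate $n^{-1/4}$ marks the end of uniform efficiency, but it need not mark the end of root-$n$ estimation. Under our rank condition and in sufficiently strong norms, each weakening of the rate has an exact price, given by a Bhattacharyya bound.

Our upper bounds require correct specification and do not extend to the projection parameter of a misspecified model. We have not determined the constant at the transition points $\varepsilon_n\asymp n^{-1/(2q)}$ and $s=D/(2q)$, or for additive models with a poorly known covariate distribution.

## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.
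- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
- Efromovich, S. and Samarov, A. (1996). Asymptotic equivalence of nonparametric regression and white noise model has its limits. *Statist. Probab. Lett.* 28.
- Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Hubbard, D., Rostykus, B., Raimond, Y. and Jebara, T. (2021). Beta survival models. *Proc. Mach. Learn. Res.*
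- Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. arXiv:1711.00342.
- Marriott, P. (2002). On the local geometry of mixture models. *Biometrika* 89.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.
- Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.
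- Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- van der Laan, L., Bibaut, A., Kallus, N. and Luedtke, A. (2025). Automatic debiased machine learning for smooth functionals of nonparametric M-estimands. arXiv:2501.11868.
- Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83.

## Appendix A. Proofs for Section 3

Throughout the appendices, constants are uniform in $n$, in $x$, and over the distributions under consideration.

**Proof of Lemma 1.** Every $t$-derivative of $S_q$ is bounded by a polynomial in the envelopes of C1. We may therefore differentiate under the integral sign. In particular, $E_tS_q(Y;t)=0$, the matrix $J_q$ is smooth, and $J_q^{-1}$ is bounded on a convex neighborhood of $\Theta$.

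Put $h=t'-t$ and $[h]=(h^\nu/\nu!)_{1\le|\nu|\le q}$. Taylor expansion of $f_{t'}$ and $m(t')$ gives
$$
E_{t'}S_q(Y;t)=J_q(t)[h]+O(|h|^{q+1}),\qquad m(t')=m(t)+\dot m_q(t)^\top[h]+O(|h|^{q+1}).\tag{3}
$$
The first claim follows, and under the rate assumption the conditional bias of $\widehat\psi_{n,q}$ is $o_p(n^{-1/2})$. Also,
$$\|g_q(\cdot\,;\theta_n)-g_q(\cdot\,;\theta)\|_{L^2(P)}\le C\|\theta_n-\theta\|_{L^2(Q)}=o_p(1).$$
By the conditional Chebyshev inequality, $\widehat\psi_{n,q}$ is within $o_p(n^{-1/2})$ of the sample mean of $g_q(Y;\theta(X))$. This variable has mean $\Psi(P)$ and variance $V_q(P)$. $\square$

## Appendix B. Proofs of the lower bounds in Section 4

### B.1 A Bayes risk bound

Fix $H>0$. Let $b=m\circ\theta_0-\Psi(P_0)$ and $\sigma^2=\int b^2dQ_0$. For $|\tau|\le H$, set $dQ_\tau=(1+\tau b/\sqrt n)\,dQ_0$. For large $n$, this law meets the restriction on $Q$ in each local class of Section 4.

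Let $\Pi_\tau$ be a prior on a finite set of $\Theta$-valued functions, with probabilities that are positive and smooth in $\tau$. We draw $\theta\sim\Pi_\tau$ and then a sample of size $n$ from $(Q_\tau,\theta)$. Write $\mathbb E_\tau$ for expectation in this experiment, and $\psi(\tau)=\mathbb E_\tau\Psi(Q_\tau,\theta)$.

**Lemma 2.** Let $\mathcal P_n'$ be any sequence of classes. Suppose that, uniformly in $|\tau|\le H$:

- (a) $\Pi_\tau\{(Q_\tau,\theta)\notin\mathcal P_n'\}=o(1/n)$ and $\mathbb E_\tau\{\Psi(Q_\tau,\theta)-\psi(\tau)\}^2=o(1/n)$;
- (b) $\sqrt n\,\psi'(\tau)\to\sigma^2+A$;
- (c) the expected Fisher information about $\tau$ in the outcomes, given the covariates, is at most $I+o(1)$.

Then $\liminf_n\mathcal R_n(\mathcal P_n')\ge\sigma^2+2A-I-\pi^2/H^2$.

**Proof.** The covariates carry information $\sigma^2+o(1)$, so the total information $I_n(\tau)$ is at most $\sigma^2+I+o(1)$. Give $\tau$ the density $\lambda(\tau)=H^{-1}\cos^2(\pi\tau/2H)$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
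$$\int\mathbb E_\tau\{\widehat\psi-\psi(\tau)\}^2\lambda\,d\tau\ \ge\ \frac{(\int\psi'\lambda\,d\tau)^2}{\int I_n\lambda\,d\tau+\pi^2/H^2}.$$

We may restrict attention to estimators with values in the bounded interval $m(\Theta)$. By (a), replacing $\psi(\tau)$ with $\Psi(Q_\tau,\theta)$ changes the root Bayes risk by $o(n^{-1/2})$. Discarding draws outside $\mathcal P_n'$ changes the Bayes risk by $o(1/n)$. The result follows from (b) and the inequality $x^2/y\ge2x-y$ for $y>0$. $\square$

### B.2 Proof of Theorem 1(1) and Theorem 3(1)

**The prior.** Choose a finite subset $\mathcal U$ of the unit ball of $\mathbb R^d$ on which polynomials of degree at most $q$ are determined by their values. There are then weights $w_\nu(u)$ such that every such polynomial $\phi$ satisfies
$$\sum_{u\in\mathcal U}w_\nu(u)\phi(u)=\partial^\nu\phi(0),\qquad1\le|\nu|\le q.$$
In particular, $\sum_uw_\nu(u)=0$.

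Partition $[0,1]^D$ into $k\asymp n\log n$ congruent cubes with centers $x_j$. Let $\varphi_j$ be a smooth $[0,1]$-valued function supported inside cube $j$. Choose it to equal one outside a fraction $O(1/\log n)$ of that cube, with $i$th derivatives of size $O((k^{1/D}\log n)^i)$.

Fix a continuous vector function $a=(a_\nu)$. Let $\theta=\theta_0+\varepsilon\sum_jU_j\varphi_j$, where the $U_j$ are independent and
$$
\Pi_\tau(U_j=u)=\frac1{|\mathcal U|}+\frac{\tau}{\sqrt n}\sum_\nu a_\nu(x_j)\,\varepsilon^{-|\nu|}w_\nu(u).\tag{4}
$$
For Theorem 1 take $\varepsilon=\varepsilon_n$. For Theorem 3 take $\varepsilon=n^{-1/(2q)}\log n$. In both cases $\sqrt n\,\varepsilon^q\to\infty$, so (4) defines positive probabilities for large $n$.

**Condition (a).** By C2, every draw is $\Theta$-valued for large $n$. It satisfies $\|\theta-\theta_0\|_\infty\le\varepsilon$. In the case of Theorem 3, it also satisfies
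$$\|\theta-\theta_0\|_{C^s}\le C\varepsilon(k^{1/D}\log n)^s\to0,$$
because $s/D<1/(2q)$. Thus every draw lies in the required class. The target is a sum of $k$ independent terms of size $O(1/k)$, so its prior variance is $O(1/k)=o(1/n)$.

**Condition (b).** For $x$ in cube $j$, put $a_{n,\nu}(x)=a_\nu(x_j)\varphi_j(x)^{|\nu|}$. Then $a_n\to a$ boundedly in measure. For smooth $\Phi$, Taylor expansion in $u$ and the definition of $w_\nu$ give
$$
\sqrt n\,\partial_\tau\mathbb E_\tau\Phi(\theta(x))=\sum_\nu a_{n,\nu}(x)\,\partial^\nu\Phi(\theta_0(x))+O\Big(\varepsilon\sup_\Theta|\nabla^{q+1}\Phi|\Big).\tag{5}
$$
Apply this with $\Phi=m$. Differentiating $Q_\tau$ contributes $\sigma^2+o(1)$, so (b) holds with $A=\int a^\top\dot m_q(\theta_0)\,dQ_0$.

**Condition (c).** Given the covariates, outcomes in different cubes are independent, so their contributions to the information add. Write $F=F_{q+1}$ and $\underline f=\inf_{t\in\Theta}f_t$. Then $|\partial^\nu f_t|\le F\underline f$ for $0\le|\nu|\le q+1$.

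Suppose first that a cube contains a single observation, at $x$. Its outcome has density $\bar f=\mathbb E_\tau f_{\theta(x)}\ge\underline f$. With $f=f_{\theta_0(x)}$, equation (5) and the mean value theorem give
$$\sqrt n\,\partial_\tau\bar f/f=a_n(x)^\top S_q+O(\varepsilon F),\qquad f/\bar f=1+O(\varepsilon F).$$
Its information is therefore $n^{-1}\{a_n(x)^\top J_q(\theta_0(x))a_n(x)+O(\varepsilon)\}$. The expected total from such cubes is at most $I+o(1)$, where $I=\int a^\top J_q(\theta_0)a\,dQ_0$.

Suppose next that cube $j$ contains $N\ge2$ observations. Their joint outcome density is $\bar\ell=\mathbb E_\tau\ell(\varepsilon U_j)$, where
$$\ell(v)=\prod_{i=1}^Nf_{\theta_0(X_i)+\varphi_j(X_i)v}(y_i).$$
The expansion used in (5), together with the product rule, gives
$$|\sqrt n\,\partial_\tau\bar\ell|\le CN^{q+1}\prod_iF(y_i)\underline f(y_i).$$
Since $\bar\ell\ge\prod_i\underline f(y_i)$ and $\int F^2\underline f<\infty$, the information in this cube is at most $C^N/n$. A given cube contains $N$ observations with probability at most $(Cn/k)^N/N!$. These cubes therefore contribute at most
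$$\frac kn\sum_{N\ge2}\frac{(Cn/k)^N}{N!}=O(n/k)=o(1).$$

**Optimization.** Lemma 2 now gives, for every continuous $a$ and every $H$, the lower bound
$$
\sigma^2+\int\{2a^\top\dot m_q(\theta_0)-a^\top J_q(\theta_0)a\}\,dQ_0-\frac{\pi^2}{H^2}.\tag{6}
$$
Let $H\to\infty$, and take $a=(J_q+\xi\,\mathrm{Id})^{-1}\dot m_q$ evaluated at $\theta_0$, with $\xi>0$. The integrand is at least $\dot m_q^\top(J_q+\xi\,\mathrm{Id})^{-1}\dot m_q$, which increases to $v_q$ as $\xi\downarrow0$. Monotone convergence gives $V_q(P_0)$, whether finite or infinite. $\square$

### B.3 Proof of necessity in Corollary 1

If the rate condition fails, then for some $e_0>0$ we have $\varepsilon_n\ge\varepsilon:=e_0n^{-1/(2q+2)}$ along a subsequence. We apply Section B.2 at order $q+1$ along this subsequence, with all matrices evaluated at $\theta_0(x)$.

Let $a^*$ be $J_q^{-1}\dot m_q$, padded with zeros at order $q+1$, and let $r=\dot m_{q+1}-J_{q+1}a^*$. The function $r$ is continuous, and its entries of order at most $q$ vanish. It is not identically zero, since otherwise $a^*$ would maximize the objective of order $q+1$ and we would have $V_{q+1}=V_q$.

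Take $a=a^*+(e_1/H)r$. In (4), the terms of order at most $q$ tend to zero. Those of order $q+1$ are at most $Ce_1e_0^{-(q+1)}$, uniformly in $H$. Hence the probabilities are positive for a small $e_1>0$ that does not depend on $H$.

The verification of (a)–(c) used only this positivity and $\varepsilon\to0$. So (6) applies, and it equals
$$V_q(P_0)+\frac{2e_1}H\|r\|_{L^2(Q_0)}^2-O(H^{-2}).$$
This exceeds $V_q(P_0)$ for large $H$. $\square$

### B.4 Proof of the lower bound in Theorem 1(3)

Fix $t_1,\dots,t_M\in\Theta$ and continuous functions $a_1,\dots,a_M$. Use $k\asymp n^3$ cubes, and set $e_n=(\varepsilon_n^p/\sqrt n)^{1/2}$. Then $\sqrt n\,e_n\to\infty$ and $e_n=o(\varepsilon_n^p)$. Independently in each cube $j$, put $\theta\equiv t_l$ with probability $e_n+\tau a_l(x_j)/\sqrt n$, and put $\theta=\theta_0$ otherwise.

The variable $\|\theta-\theta_0\|_{L^p(Q_0)}^p$ has mean $O(e_n)$ and variance $O(1/k)$. By Chebyshev's inequality it exceeds $\varepsilon_n^p$ with probability $O(n/k)$. The target again has prior variance $O(1/k)$, so (a) holds.

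In place of (5), we have the identity
$$\sqrt n\,\partial_\tau\mathbb E_\tau\Phi(\theta(x))=\sum_la_l(x_j)\{\Phi(t_l)-\Phi(\theta_0(x))\}.$$
Moreover, $f/\bar f=1+O(e_nF_0)$ and $|\sqrt n\,\partial_\tau\bar\ell|\le C\prod_iF_0(y_i)\underline f(y_i)$. The calculations for (b) and (c) therefore give (6) with $S_q$ replaced by $(f_{t_l}/f_t-1)_l$ and $\dot m_q$ replaced by $(m(t_l)-m(t))_l$.

Optimize over $a$ as before, and let $\{t_1,\dots,t_M\}$ increase to a dense subset of $\Theta$. The objective is continuous in each $t_l$, so monotone convergence gives $V_\infty(P_0)$. $\square$

### B.5 Proof of the lower bound in Theorem 2

Let $a(x)=\sum_la^{(l)}(x_l)$ with continuous summands. Split each coordinate axis into $k=n^4$ equal intervals. To interval $j$ of axis $l$, attach an independent label $U_{l,j}$ with law (4), using $a^{(l)}$ and $\varepsilon=\varepsilon_n/D$. Set
$$\theta(x)=\theta_0(x)+\varepsilon\sum_lU_{l,j(x_l)},$$
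where $j(x_l)$ indexes the interval containing $x_l$.

Changing one label moves the target by $O(1/k)$, so the Efron–Stein inequality gives (a). By the product rule in $\tau$, equation (5) holds with coefficients converging uniformly to $a$. This gives (b) and the information in a single observation.

Outside an event of probability $O(n^2/k)$, no two observations share an interval, and the outcomes are independent given the covariates. On the exceptional event, the outcomes depend on $\tau$ through at most $Dn$ labels. Each label has information $O(1/(n\varepsilon^{2q}))=o(1)$, so this event contributes $O(n^3/k)=o(1)$. Hence (c) and (6) hold. Let $H\to\infty$, and note that continuous additive functions are dense among square-integrable ones. $\square$

## Appendix C. Proofs of the upper bounds in Section 4

### C.1 Completion of the proofs of Theorem 1 and Corollary 1

Let $h=\theta-\theta_0$. Since $h$ is bounded, $\int|h|^{q+1}dQ\le C\varepsilon_n^{\min(p,q+1)}$ on $\mathcal P_n$. The first two moments of $g_q(Y;t)$ under $f_{t'}$ are Lipschitz in $t'$. Hence the variance of $g_q(Y;\theta_0(X))$ tends to $V_q(P_0)$ uniformly on $\mathcal P_n$. Under C3, Lemma 1 gives
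$$\mathcal R_n(\mathcal P_n)\le V_q(P_0)+o(1)+Cn\varepsilon_n^{2\min(p,q+1)}.\tag{7}$$
This proves Theorem 1(2) and sufficiency in Corollary 1.

Now let $\mathcal Y$ be finite and $V_\infty(P_0)<\infty$. The statistics that are unbiased for $m$ on $\Theta$ form a nonempty finite-dimensional affine space. The minimizer $g_\infty(\cdot\,;t)$ of the positive definite form $E_tg^2$ on this space is continuous in $t$. The sample mean of $g_\infty(Y;\theta_0(X))$ is unbiased for $\Psi$, and $n$ times its variance tends to $V_\infty(P_0)$ uniformly on $\mathcal P_n$. $\square$

### C.2 Completion of the proof of Theorem 2

Additive functions form a closed subspace of $L^2(Q_0)$, because this norm is equivalent to the Lebesgue norm. By C3, the supremum defining $V_q^{\rm add}$ is attained at some $a_0$. Each entry of $r=J_q(\theta_0)a_0-\dot m_q(\theta_0)$ is orthogonal to all additive functions.

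Put $g(x,y)=m(\theta_0(x))+a_0(x)^\top S_q(y;\theta_0(x))$. Its variance tends to $V_q^{\rm add}$ uniformly on $\mathcal P_n^{\rm add}$. With $h=\theta-\theta_0$, equation (3) gives
$$E_Pg-\Psi(P)=\int r^\top[h]\,dQ_0+O(\varepsilon_n^{q+1}+\delta_n\varepsilon_n).\tag{8}$$
It remains to estimate the integral with mean squared error $o(1/n)$.

For $\xi\in\mathbb R^d$, let $M=\int e^{\xi^\top h}dx$ and $M_l(x_l)=\int e^{\xi^\top h}dx_{-l}$, where $dx_{-l}$ integrates out every coordinate except $x_l$. Additivity of $h$ gives
$$e^{\xi^\top h(x)}=M^{1-D}\prod_{l=1}^DM_l(x_l).$$
Compare coefficients of $\xi^\nu$. This expresses $[h]_\nu(x)$ as a fixed polynomial in the integrals $\int[h]_{\nu'}dx$ and $\int[h]_{\nu'}dx_{-l}$. Its linear terms are additive in $x$, so they integrate to zero against $r_\nu\,dQ_0$. Every other monomial has between 2 and $q$ factors, and for each $l$ at most one factor depends on $x_l$.

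By Fubini's theorem, the integral in (8) is therefore a finite linear combination of terms
$$\int K(x^1,\dots,x^N)\prod_{i=1}^N[h]_{\nu_i}(x^i)\,dQ_0(x^i),\qquad 2\le N\le q.$$
Here $K$ is a Lebesgue marginal of $r_\nu\,dQ_0/dx$, evaluated at coordinates taken from distinct points $x^i$ and divided by $\prod_i(dQ_0/dx)(x^i)$. Thus $K$ is square integrable and does not depend on $h$.

Let $W=J_q(\theta_0(X))^{-1}S_q(Y;\theta_0(X))$. By (3), $E_P[W\mid X]=[h](X)+O(\varepsilon_n^{q+1})$, and $W$ has bounded conditional second moments. Estimate each term by the U-statistic with kernel $K(X_1,\dots,X_N)\prod_iW_{i,\nu_i}$, symmetrized.

Its bias is $O(\varepsilon_n^{q+1}+\delta_n\varepsilon_n)$. Since $N\ge2$ and $E_P[W\mid X]=O(\varepsilon_n)$, its first Hoeffding projection has $L^2$ norm $O(\varepsilon_n)$. Its variance is therefore $O(\varepsilon_n^2/n+n^{-2})$. Subtracting these estimates from the sample mean of $g$ attains $V_q^{\rm add}$. $\square$

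### C.3 Completion of the proof of Theorem 3

**An undersmoothed regression.** The function $\mu(x)=E[\zeta(Y)\mid X=x]$ has bounded $C^s$ norm over $\mathcal C^s(L)$. Choose $\eta\in(0,1)$ with $(1-\eta)s(q+1)/D>1/2$. Take $N=\lfloor n/\log n\rfloor$ observations and a partition into $k\asymp N^{1-\eta}$ congruent cubes.

On a cube $B$, let $z(x)$ be the vector of monomials of degree less than $s$, in coordinates rescaled to the unit cube. Set
$$\widehat A=\frac kN\sum_{X_i\in B}z(X_i)z(X_i)^\top,\qquad\widehat c=\frac kN\sum_{X_i\in B}z(X_i)\zeta(Y_i)^\top .$$
For some fixed $\lambda>0$, the eigenvalues of $E\widehat A$ lie in $[2\lambda,1/(2\lambda)]$. Call $B$ regular if those of $\widehat A$ lie in $[\lambda,1/\lambda]$. Regularity depends only on the covariates. It implies that $B$ contains $O(N/k)$ observations, and hence that $\widehat c$ is bounded.

Let $\chi$ be smooth and compactly supported among pairs $(A,c)$ with $A$ positive definite. Choose it to equal one at all values of $(\widehat A,\widehat c)$ arising from regular cubes, and at all possible values of $(E\widehat A,E\widehat c)$. On $B$, define
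$$\widehat\mu(x)=\chi(\widehat A,\widehat c)\,\widehat c^{\,\top}\widehat A^{-1}z(x).$$
This is a bounded Lipschitz function of $(\widehat A,\widehat c)$, and it has three properties.

- **(P1)** Replacing one observation changes $\widehat\mu$ on at most two cubes, by at most $Ck/N$.
- **(P2)** There is $\kappa>0$ such that $k/N=O(n^{-\kappa})$ and $E\|\widehat\mu-\mu\|_\infty^j=O(n^{-j\kappa})$ for every $j\ge1$.
- **(P3)** The mean $\bar\mu=E\widehat\mu$ satisfies $\|\bar\mu-\mu\|_\infty=O(k^{-s/D})$.

Property (P1) follows from the Lipschitz property. For (P2), Bernstein's inequality and a union bound show that the largest deviation of $(\widehat A,\widehat c)$ from its mean is $O(\sqrt{k\log N/N})$ in every $L^j$ norm. The population least-squares fit is within $Ck^{-s/D}$ of $\mu$.

For (P3), on a regular cube $\widehat\mu$ is a linear smoother that reproduces polynomials of degree less than $s$, with weights of bounded absolute sum. Its conditional bias is thus $O(k^{-s/D})$. A cube fails to be regular with probability at most $Ce^{-N/(Ck)}$, which is smaller than any power of $1/n$.

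**The estimator.** Let $\widetilde g(y;v)$ be $g_q(y;\rho(v))$ multiplied by a smooth cutoff in $v$. The cutoff equals one near $\{E_t\zeta:t\in\Theta\}$ and has compact support on which $\rho$ is smooth and Lemma 1 applies. Fix an integer $R\ge1$ with $(R+1)\kappa>1/2$. For a smooth function $\phi$, define
$$\mathcal T\phi(v_0,\dots,v_R)=\sum_{j=0}^R\frac1{j!}\nabla^j\phi(v_0)[v_1-v_0,\dots,v_j-v_0].$$
Compute $\widehat\mu_0,\dots,\widehat\mu_R$ from disjoint subsamples of size $N$. Let $\widetilde\psi_n$ be the average, over the remaining observations, of
$$\widehat g(x,y)=\mathcal T\widetilde g(y;\cdot)\big(\widehat\mu_0(x),\dots,\widehat\mu_R(x)\big).$$

**Its conditional bias.** Put $\phi_x(v)=E_{\theta(x)}\widetilde g(Y;v)-m(\theta(x))$. Its derivatives of each order are bounded uniformly, and Lemma 1 gives $|\phi_x(v)|\le C|v-\mu(x)|^{q+1}$. Given the training subsamples, the bias of $\widetilde\psi_n$ is
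$$\Gamma=\int\mathcal T\phi_x\big(\widehat\mu_0(x),\dots,\widehat\mu_R(x)\big)\,dQ(x).$$
By independence and multilinearity, the expectation of the integrand given $\widehat\mu_0$ is the Taylor polynomial of $\phi_x$ about $\widehat\mu_0(x)$, evaluated at $\bar\mu(x)$. Properties (P2) and (P3) therefore give
$$|E\Gamma|\le Ck^{-s(q+1)/D}+Cn^{-(R+1)\kappa}=o(n^{-1/2}).$$

Since $\nabla\phi_x(\mu(x))=0$, the gradient of $\mathcal T\phi_x$ vanishes at $(\mu(x),\dots,\mu(x))$. Let $\mathcal E=\max_j\|\widehat\mu_j-\mu\|_\infty$. By (P1), replacing one training observation changes the integrand by at most $C(\mathcal E+k/N)k/N$, on a set of $Q$-measure $O(1/k)$. The Efron–Stein inequality gives
$$\operatorname{Var}\Gamma\le\frac CN\,E(\mathcal E+k/N)^2=o(1/n).$$

**Conclusion.** We have $\|\widehat g-g_q(\cdot\,;\theta)\|_{L^2(P)}\le C\mathcal E$. The centered evaluation average of this difference therefore has second moment $o(1/n)$. The training subsamples contain $o(n)$ observations, so restoring them to the average of $g_q(Y;\theta(X))$ also changes it by $o(1/n)$ in mean square. This proves part 2.

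Under C3, $v_q$ is continuous, so $V_q(P)\to V_q(P_0)$ uniformly on $\mathcal P^s(\delta)$ as $\delta\downarrow0$. Together with part 1, this gives the final assertion. $\square$

## Appendix D. Proofs for Section 5

**Lemma 3.** Fix $\beta>0$. For integers $j\ge0$, let
$$u_j^*=\big((-j)^l\,\partial_\beta^i(\beta)_j\big)_{i+l\le q}\in\mathbb R^{N_q},$$
with $0^0=1$. Any $N_q$ of these vectors, with distinct indices, are linearly independent.

**Proof.** Suppose $\sum_jx_ju_j^*=0$ for a nonzero $x$ with at most $N_q$ nonzero entries. Put $\phi(w)=\sum_jx_jw^j$. For $z>0$ and $0\le l\le q$,
$$\int_0^\infty\phi(w)\,w^{l+z-1}e^{-w}dw=\Gamma(z)\sum_jx_j(z)_j(z+j)_l,$$
where $\Gamma$ is the gamma function. The factor $(z+j)_l$ is a polynomial in $j$ of degree $l$, with coefficients smooth in $z$. By assumption, the derivatives of the right side up to order $q-l$ therefore vanish at $z=\beta$. Hence $\phi$ is orthogonal to $w^l\log^iw$ for all $i+l\le q$, under the weight $w^{\beta-1}e^{-w}$.

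By Descartes' rule of signs, $\phi$ has $r\le N_q-1$ sign changes on $(0,\infty)$. Choose $r+1$ of the functions $w^l\log^iw$, forming a set closed under lowering $i$. Some nontrivial combination of them vanishes at the $r$ points of sign change.

A nonzero real exponential polynomial $\sum_lp_l(y)e^{ly}$ has at most $\sum_l(\deg p_l+1)-1$ real zeros counted with multiplicity, the sum being over nonzero $p_l$ (Pólya and Szegő, 1976, Part V, Problem 75). Taking $y=\log w$, our combination has exactly these $r$ zeros, all simple. Its product with $\phi$ has constant sign and is not identically zero. This contradicts orthogonality. $\square$

**Proof of Theorem 4, parts 1 and 2.** Characterization (2) and the rank of $J_q$ are unchanged by smooth reparametrization. We use the coordinates $\beta$ and $\omega=\alpha+\beta$, and define
$$u_j=\omega^j\big(\partial_\beta^i(\omega\partial_\omega)^lG_j\big)_{i+l\le q}.$$
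Since $G_j=(\beta)_j/(\omega)_j$, we have $u_j\to u_j^*$ as $\omega\to\infty$ with $\beta$ fixed. By Lemma 3, for large $\omega$, any collection of at most $N_q$ of the vectors $u_0,\dots,u_c,u_{j_0}$ is independent, with smallest singular value bounded away from zero.

Every function of $Y$ can be written as $g=\sum_{j=0}^c\omega^{j-j_0}x_j1\{T>j\}$. The constraint in (2) then reads
$$\sum_{j=0}^cx_ju_j=u_{j_0}.\tag{9}$$
If $q=q^*+1$, then $N_q\ge c+2$. For large $\omega$, equation (9) has no solution, so $v_q=\infty$.

Let $q\le q^*$. For large $\omega$, the vectors $u_0,\dots,u_c$ span $\mathbb R^{N_q}$. No nonzero differential operator of order at most $q$ then annihilates all the outcome probabilities at this point, so $J_q$ is nonsingular.

The covariance matrix of $(\omega^{j/2}1\{T>j\})_{1\le j\le c}$ converges to $\operatorname{diag}((\beta)_j)$. Hence, uniformly in $x$,
$$\operatorname{Var}g\asymp\omega^{-2j_0}\sum_{j=1}^cx_j^2\omega^j.$$
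Equation (9) has a bounded solution supported on $j\le N_q-1$. On the other hand, $u_{j_0}$ stays a positive distance from the span of $u_0,\dots,u_{N_q-2}$. Every solution therefore has $\max_{j\ge N_q-1}|x_j|$ bounded away from zero. Thus $v_q\asymp\omega^{N_q-1-2j_0}$, which is part 2. In particular, $v_1<\dots<v_{q^*}$ for large $\omega$.

Finally, consider $\det J_{q^*}$, the differences $v_{q+1}-v_q$ for $q<q^*$, and a suitable minor of size $c+2$ of $(u_0,\dots,u_c,u_{j_0})$ at order $q^*+1$. Where $\det J_{q^*}\neq0$, each is given by a rational function of $(\alpha,\beta)$, and we have shown that none is identically zero. Let $\Delta$ be the product of their numerators. $\square$

**Proof of Theorem 4, part 3.** We have $G_j=E[W^j]$ for $W\sim\mathrm{Beta}(\beta,\alpha)$. If $J_2$ is singular at some point, a nonzero differential operator of order at most two annihilates $G_0,\dots,G_6$ there. Applied to the beta density, it multiplies that density by a function $\phi(w)$, which is a nonzero polynomial of degree at most two in $\log w$ and $\log(1-w)$. These logarithms are algebraically independent, so $\phi\not\equiv0$.

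Under the beta law, $\phi$ is orthogonal to all polynomials of degree at most six. It therefore has at least seven sign changes on $(0,1)$. Now
$$\phi_1(w):=w(1-w)\phi'(w)=A_1(w)\log w+A_2(w)\log(1-w)+A_3(w)$$
with $A_1,A_2,A_3$ affine. By Rolle's theorem, $\phi_1$ has at least six zeros and $\phi_1''$ has at least four.

But $w^2(1-w)^2\phi_1''$ is a polynomial of degree at most three, so it vanishes identically. Then $\phi_1$ is affine with six zeros, hence zero, and $\phi$ is constant. This contradicts its sign changes. $\square$

**Proof of Corollary 2.** By C2, the set of $x$ at which $\Delta$ is nonzero has positive $Q_0$-measure. Theorem 4 then gives $V_1<\dots<V_{q^*}$ and $V_\infty\ge V_{q^*+1}=\infty$, while C3 gives $V_{q^*}<\infty$. For $c\in\{6,7,8\}$ we have $q^*=2$, so C3 follows from Theorem 4(3).

Sufficiency of the stated rate is (7) with $q=q^*$. If the rate fails, then $\sqrt n\,\varepsilon_n^{\min(p,q^*+1)}\to\infty$ along a subsequence. Along it, the risk diverges by Section B.2 at order $q^*+1$ if $p\ge q^*+1$, and by Section B.4 otherwise. $\square$
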